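\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\title{The complexity of superhedging sets in multinomial markets with transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The set of superhedging portfolios under proportional transaction costs is the basic example of a set-valued risk measure. On a recombining tree it results from polynomially many linear vector optimization problems. We determine the complexity of this computation for every number of assets, cash included. Comparing the superhedging price exactly with a given number takes polynomial time for two assets, is PSPACE-complete for three assets and is EXPTIME-complete for four or more. In the last case no polynomial algorithm exists, unconditionally. For each number of assets and each rational cost rate in $(0,1/10]$, hardness holds in one specially constructed arbitrage-free market with independent and identically distributed returns. Only the horizon and the payoff table of a European cash claim vary. In such markets a planar section of the superhedging set can have exponentially many vertices in the horizon for three assets and doubly exponentially many for four, and these orders are sharp. In contrast, for a fixed number of assets, arbitrage-free mid prices and bounded cash claims, bounded parts of the set can be approximated within $\varepsilon$ in time polynomial in the input and in $1/\varepsilon$.
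\end{abstract}

\section{Introduction}

In a market with proportional transaction costs \cite{Kab99}, the risk of a claim is described by the set of initial portfolios which compensate for it. The wish to compute such sets led Hamel, L\"ohne and Rudloff \cite{HLR14} to their versions of Benson's algorithm \cite{Ben98}. They showed that a value of a polyhedral risk measure is the upper image of a linear vector optimization problem, whose dimension is at most the number $d$ of assets however many scenarios there are. For the superhedging set in a model with $T$ periods, L\"ohne and Rudloff \cite{LR14} solve one such problem at each node of the event tree, see also \cite{RZ14}. This extends the algorithm for two assets in \cite{RTZ08} and has become a set-valued Bellman principle in \cite{FR17}.

It is pointed out in \cite[Section 3]{LR14} that the procedure grows polynomially with $T$ if the tree recombines and the payoff is path independent. This is true of the number of vector optimization problems. It leaves open how large their upper images become, and whether the set, or just the scalar price, can be computed efficiently by any method.

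In this article we answer both questions. Cash counts as one of the $d$ assets. The last column refers to a fixed market and to two eligible assets.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline assets & is the price at most $c$? & vertices in the worst case\\
\hline $d=2$ & polynomial time & $T^{O(1)}$\\
\hline $d=3$ & PSPACE-complete & $2^{\Theta(T)}$\\
\hline $d\geq 4$ & EXPTIME-complete & $2^{2^{\Theta(T)}}$\\
\hline
\end{tabular}
\end{center}
The main contribution is the lower bounds (Theorem \ref{th_lower}). They hold in one fixed market with i.i.d.\ returns, a constant cost rate and a martingale measure for the mid prices. The same operation is thus performed at every node, and an instance enters only through the horizon and the terminal payoff. The bounds carry over to multi-period versions of the two risk measures computed in \cite{HLR14}, for suitable parameters (Remark \ref{rem_risk}). We also give an approximation scheme (Theorem \ref{th_approx}). Its polynomial dependence on $1/\varepsilon$ cannot be improved to one on $\log(1/\varepsilon)$ for $d\geq3$, unless $\mathrm{P}=\mathrm{PSPACE}$. An error tolerance, as in the $\varepsilon$-solutions of \cite{HLR14}, is therefore indispensable in general.

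The return distribution of our market is designed for the purpose. It has many atoms, some of them far from $1$, and the payoffs are general tables. We make no assertion about calls or about particular lattices such as that of \cite{KM09}.

Earlier hardness results for option pricing rest on path dependent payoffs \cite{CJS99} or on options written on options \cite{BP14}. PSPACE-hardness in stochastic optimization goes back to \cite{Pap85} and \cite{DS06}, where decisions influence probabilities. Planar shadows of linear programs with exponentially many vertices are classical \cite{Mur80,AZ99}. Our proofs borrow the replacement of a quantifier by an average from \cite{Pap85}, the composition of differences of convex functions from \cite{Har59}, and the simulation of a computation in the digits of a number from \cite{KR89,KCG94}.

Section 2 fixes the notation. Section 3 states the complexity results and proves the upper bounds. In Section 4 we encode hard problems by short programs acting on convex functions of one variable, and in Section 5 we construct a market which executes these programs. Approximation is the subject of Section 6.

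\section{Preliminaries}

Asset $0$ is cash and assets $1,\dots,n$ are stocks, so $d=n+1$. A portfolio $y=(y_0,\dots,y_n)$ is measured in physical units, and $V_s(y):=y_0+\sum_{j=1}^n s_jy_j$ is its value at prices $s\in\R^n$. We write $e^j$ for the unit vector of asset $j$ and $\one=(1,\dots,1)\in\R^n$. Products and quotients of price vectors are taken componentwise. For a cost rate $\lambda\in(0,1)$ and mid prices $S\in\R^n_{>0}$, the bid-ask box and the solvency cone are
\[ Q(S):=\prod_{j=1}^n[(1-\lambda)S_j,(1+\lambda)S_j],\qquad K(S):=\{y\mid \forall s\in Q(S): V_s(y)\geq0\}.\]
The cone $K(S)$ is generated by the $2n$ vectors $(1+\lambda)S_je^0-e^j$ and $e^j-(1-\lambda)S_je^0$.

A {\em model} consists of $\lambda$ and a finite graph with layers $0,\dots,T$, $T\geq1$, and a single node $0$ in layer $0$. Each node $v$ has mid prices $S_v$, and we abbreviate $Q_v=Q(S_v)$, $K_v=K(S_v)$. A non-terminal node $v$ has successors $u$ in the next layer, written $v\to u$. We assume that the mid prices are arbitrage-free:
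\begin{equation}\label{eq_mart}
 S_v=\sum_{v\to u}q_{vu}S_u\quad\text{for some } q_{vu}>0 \text{ with } \sum_{v\to u}q_{vu}=1.
\end{equation}
A {\em claim} $X$ assigns a portfolio $X_v$ to each terminal node. It is a {\em cash claim} if all $X_v$ are multiples of $e^0$, and we then regard them as numbers. All data are rational.

\begin{definition}
A {\em multinomial market} is a pair $(\lambda,\Xi)$, where $\Xi\subseteq\Q^n_{>0}$ is finite and $\one$ is an interior point of its convex hull. Its model with horizon $T$ has the nodes $(t,S)$, where $S$ is a product of $t$ elements of $\Xi$, and the edges $(t,S)\to(t+1,S\xi)$, $\xi\in\Xi$.
\end{definition}

This is the recombining tree of i.i.d.\ returns with support $\Xi$. It satisfies \eqref{eq_mart} and has at most $(T+1)^{|\Xi|}$ nodes.

Let $\P_v$ be the set of portfolios from which, trading at $v$ and afterwards, one can deliver $X$ on every path. By \cite[Theorem 3.1]{LR14},
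\begin{equation}\label{eq_rec}
 \P_v=X_v+K_v \quad (v\text{ terminal}),\qquad \P_v=\bigcap_{v\to u}\P_u+K_v\quad\text{(otherwise)}.
\end{equation}
Thus $\P_v$ is the upper image of a linear vector optimization problem with ordering cone $K_v$. We set
\[ \pi_X(x):=\min\{y_0\mid y_0e^0+xe^1\in\P_0\}.\]
The number $\pi_X(0)$ is the superhedging price. For the space $M=\R^2\times\{0\}^{d-2}$ of eligible portfolios, the vertices of $\P_0\cap M$ correspond to the kinks of $\pi_X$.

For a polyhedron $A\neq\emptyset$ let $Z[A](s):=\inf_{y\in A}V_s(y)$, a concave function. If $A+K_v=A$, then $A=\{y\mid\forall s\in Q_v:V_s(y)\geq Z[A](s)\}$. Suppose that $A_u+K_u=A_u$ and that $Z[A_u]$ is finite on $Q_u$ for all successors $u$ of $v$. Linear programming duality gives, for $s\in Q_v$,
\begin{equation}\label{eq_dual}
 Z\Bigl[\bigcap_u A_u\Bigr](s)=\max\Bigl\{\sum_u q_uZ[A_u](s^u)\Bigm| q\geq0,\ \sum_uq_u=1,\ s^u\in Q_u,\ \sum_uq_us^u=s\Bigr\}.
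\end{equation}
The choice $q_u=q_{vu}$, $s^u=sS_u/S_v$ is feasible, so the value is finite. Adding $K_v$ to the intersection does not change it.

For complexity classes and standard facts about them we refer to \cite{Pap94}.

\section{Complexity of superhedging}

This section contains the classification. The upper bounds are proved here, and the lower bounds at the end of Section 5.

\subsection{Problem setting and main results}

The input of the following problem lists all nodes, edges and payoffs, with numbers in binary:
\begin{equation}\tag{SH}\label{sh}
 \text{given a model, a claim $X$ and $c\in\Q$, decide whether } \pi_X(0)\leq c.
\end{equation}
Let $\Delta$ be the largest number of successors of a node.

\begin{theorem}\label{th_upper}
\begin{itemize}
\item[(i)] For $d=2$, \eqref{sh} is solvable in polynomial time, and $\P_0$ has at most twice as many vertices as the model has nodes.
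\item[(ii)] For $d=3$, \eqref{sh} is in PSPACE, and $\P_0\cap M$ has at most $4(256\Delta)^T$ vertices.
\item[(iii)] For every $d$, \eqref{sh} is in EXPTIME. For fixed $d$ and $\Delta$, $\P_0\cap M$ has at most $2^{2^{O(T)}}$ vertices.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th_lower}
Let $d\geq3$ and let $\lambda\in(0,1/10]$ be rational. There is a multinomial market $(\lambda,\Xi)$ with $d$ assets such that the following holds for its models and for cash claims with values in $[0,1]$.
\begin{itemize}
\item[(i)] \eqref{sh} is PSPACE-complete if $d=3$ and EXPTIME-complete if $d\geq4$.
\item[(ii)] It is PSPACE-hard to compute $\pi_X(0)$ up to an error $\varepsilon>0$ given in binary.
\item[(iii)] For every large $T$ there is a claim for which $\P_0\cap M$ has $2^{\Omega(T)}$ vertices if $d=3$ and $2^{2^{\Omega(T)}}$ vertices if $d\geq4$.
\end{itemize}
\end{theorem}

The time hierarchy theorem states that $\mathrm{P}\neq\mathrm{EXPTIME}$. Hence the next statement depends on no conjecture.

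\begin{corollary}
There is a multinomial market with cash and three stocks in which no algorithm solves \eqref{sh} in polynomial time.
\end{corollary}

\begin{remark}\label{rem_risk}\rm
Extend the relaxed worst case risk measure and the average value at risk of \cite[Examples 5.2 and 5.3]{HLR14} to $T$ periods by admitting trades at all dates. Let $\mathcal K$ be the cone of sums of adapted selections of the solvency cones. For relaxation parameter zero, $RWC(-X)=\P_0\cap M$. The set $AV@R_\alpha(-X)$ consists of all $y=\mathrm{diag}(\alpha)^{-1}E[Y]-z\in M$ with $Y\geq0$ and $Y-z-X\in\mathcal K$. If no level $\alpha_i$ exceeds the smallest probability of a path, then $y\geq Y-z$ on every path, so $y\in\P_0$. Taking $Y=0$ gives the converse inclusion. With these parameters the lower bounds of Theorem \ref{th_lower} hold for both risk measures.
\end{remark}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{th_upper}]
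(i) We use the dual recursion of \cite{RTZ08}. Let $\Sigma$ be the set of all bid and ask prices. By \eqref{eq_dual} and induction, $Z[\P_v]$ is piecewise linear on $Q_v$ with kinks in $\Sigma$. Its value at a point of $\Sigma\cap Q_v$ is the largest linear interpolate of two such values from the next layer. After rescaling we have $\Sigma\subseteq\Z$. Each layer then multiplies the common denominator by at most the product of all positive differences in $\Sigma$, and absolute values do not grow. All numbers therefore have polynomial length, and $\P_0$ is described by at most $|\Sigma|$ inequalities.

(ii) All sets in \eqref{eq_rec} are solid. A solid polyhedron in $\R^3$ with $m$ facets has at most $3m$ edges. If a ray is added, each facet of the sum arises from a facet or an edge, and each of these yields at most one. Since $K_v$ has four generators, $\P_v$ has at most $4^4$ times as many facets as its successors together. Terminal sets have four facets. A planar section has no more vertices than the polyhedron has facets, which proves the bound.

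Now compute integer inequality descriptions layer by layer. Intersection is concatenation, and adding a ray is a Fourier--Motzkin step. After each operation delete repeated half spaces, and then all rows implied by at most three other rows. Only facets remain. Each new row is a fixed polynomial in two old rows and the ray, and each test is a fixed quantifier-free formula in at most four rows. Sums, products and comparisons of integers need only logarithmic space, so the same holds for each operation, applied to a whole layer. There are $O(T)$ operations, and each multiplies the length of the numbers by at most a constant. Hence all intermediate strings have at most exponential length. We compose the operations by recomputing every bit on demand, which takes polynomial space.

(iii) Unfolding the model into a tree gives a linear program of exponential size for $\pi_X(0)$, which can be solved in time polynomial in that size. A Fourier--Motzkin step at most squares the number of rows. The largest number $m_t$ of facets in layer $t$ thus satisfies $m_t\leq(\Delta m_{t+1})^{4^n}$, and the bound follows.
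\end{proof}

\section{Programs for convex functions}

We now leave the market aside and consider a small programming language. Its objects are convex piecewise linear functions $\R\to\R$, and it has a single form of instruction.

\subsection{Instructions}

A {\em program} has finitely many registers. All of them initially hold the zero function, and one is never overwritten. The program is a finite list of instructions, each of which overwrites one register by
\begin{equation}\label{eq_instr}
\begin{aligned}
 g(x_1)&=\min_{x_2\in\R}\bigl\{\max\{\varphi_1(x_1,x_2),\varphi_2(x_1,x_2)\}+\varphi_3(x_1,x_2)\bigr\},\\
 \varphi_k(x_1,x_2)&=\mu_kf_k(x_{i_k}+\gamma_k)+a_kx_1+a_k'x_2+\beta_k.
\end{aligned}
\end{equation}
Here $f_k$ is the content of a register, $i_k\in\{1,2\}$, $\mu_k\in\{\frac12,1\}$, $a_k,a_k'\in\{-1,0,1\}$ and $\beta_k,\gamma_k\in\Q$. The {\em output} is the final content of the first register.

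\begin{definition}
A program is {\em simple} if $x_2$ does not occur, that is, if always $i_k=1$ and $a_k'=0$. For $L\in\N$, it is an {\em $L$-program} if it has at most $L$ registers, every function $g$ it computes is $L$-Lipschitz with $|g(0)|\leq L$, and every minimum in \eqref{eq_instr} is attained at some $x_2$ with $|x_2|\leq L(1+|x_1|)$.
\end{definition}

Simple instructions provide constants, $\pm\id$, copies, sums, maxima, halving and shifts of the argument.

\subsection{Quantified formulas}

\begin{proposition}\label{prop_qbf}
There is an $L$ with the following properties.
\begin{itemize}
\item[(i)] From a quantified Boolean formula with $k$ variables and a matrix of $\nu$ clauses one can construct in polynomial time a simple $L$-program whose output satisfies $f(0)=4^{-k}$ if the formula is true and $f(0)\leq4^{-k}(1-2^{-k-\nu})$ otherwise.
\item[(ii)] For each $k$, some simple $L$-program with $O(k)$ instructions has an output with $2^k-1$ kinks in $(0,1)$.
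\end{itemize}
\end{proposition}

\begin{proof}
Put $(\Theta_af)(x):=f(x-a)+2ax-a^2$. Then $(\Theta_af)(x)-x^2=f(x-a)-(x-a)^2$. For $a=\pm2^{-i}$ the function $2ax$ is obtained from $\pm\id$ by halving. Identify $z\in\{0,1\}^k$ with the grid point $\sum_iz_i2^{-i}$. We say that $f$ {\em encodes} $\psi:\{0,1\}^k\to[0,1]$ if $f(z)=z^2+4^{-k}\psi(z)$ on the grid.

A literal has the form $\psi(z)=\sum_i\psi_i(z_i)$. Starting from $E_0=0$, let
\[ E_i:=\max\{E_{i-1}+4^{-k}\psi_i(0),\ \Theta_{2^{-i}}E_{i-1}+4^{-k}\psi_i(1)\}.\]
Then $E_k(x)=x^2+\max_z\{4^{-k}\psi(z)-(x-z)^2\}$. Distinct grid points have squared distance at least $4^{-k}$, so $E_k$ encodes $\psi$. For $\psi=0$ we get the maximum of $2^k$ tangents to the parabola, which proves (ii).

A clause is encoded by the maximum over its literals. Go through the clauses, starting with the first and replacing $f$ each time by the average of $f$ and the next clause. The result encodes a function with values in $2^{-\nu}\Z\cap[0,1]$ which equals $1$ exactly at the satisfying assignments. For $i=k,\dots,1$, replace $f$ by the maximum of $f$ and $\Theta_{-2^{-i}}f$ if $z_i$ is existentially quantified, and by their average otherwise. After this step, at grid points with $z_i=\dots=z_k=0$, the number $4^k(f(z)-z^2)$ lies in $[0,1]$ and equals $1$ exactly if the formula with $z_i,\dots,z_k$ quantified is true. In the end $4^kf(0)$ is a multiple of $2^{-k-\nu}$, which gives (i).

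Literals are recomputed when needed, so a constant number of registers suffices. The slopes added by $\Theta$ form geometric series. Hence all slopes and all values at $0$ are bounded by an absolute constant.
\end{proof}

\subsection{Turing machines}

The variable $x_2$ provides three more operations.

\smallskip\noindent{\em Composition.} If $h$ is $1$-Lipschitz, then
\begin{equation}\label{eq_comp}
 \min_{y}\bigl\{\max\{f(x)-y,\ g(x)+y\}+h(y)\bigr\}=\frac{f(x)+g(x)}2+h\Bigl(\frac{f(x)-g(x)}2\Bigr).
\end{equation}
Indeed, the maximum equals $\frac12(f+g)+|y-\frac12(f-g)|$, so $y=\frac12(f(x)-g(x))$ is a minimizer. The left side shows that the result is $1$-Lipschitz if $f$ and $g$ are.

\smallskip\noindent{\em Multiplication.} Suppose a register holds $\delta\cdot\id$ with $0<\delta\leq1$. With $g=0$ and $h=(2\delta-1)\id$, formula \eqref{eq_comp} gives $\delta f$. In particular, $\delta$ can be squared.

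\smallskip\noindent{\em Shrinking.} For such $\delta$ and a $1$-Lipschitz function $w$, put $\tilde w(y)=w(y)+2\max\{0,y-1,-y-1\}$ and
\[ (\delta\star w)(x):=\min_y\bigl\{\max\{\delta y-x,\ -\delta y+x\}+\delta\tilde w(y)\bigr\}.\]
Moving $y$ to the nearest point of $[-1,1]$ does not increase the expression, so a minimizer lies there. The function $\delta\star w$ is $1$-Lipschitz, and $(\delta\star w)(x)=\delta w(x/\delta)$ for $|x|\leq\delta$.

\smallskip
These operations allow us to double the number of iterations of an expanding map with a constant number of instructions. Let $B\geq2$, and let $c_u\in[-\frac12,\frac12]$ be finitely many points with mutual distances at least $4/B$. An {\em orbit} of length $m$ is a sequence $x_0,\dots,x_m\in[-1,1]$ with $x_{t+1}=B(x_t-c_{u_t})$ for some indices $u_t$. Put $\delta_j:=B^{-2\cdot2^j}$ and
\begin{align*}
 w_0^\pm(x)&:=\max_u\bigl\{(c_u\pm B^{-1})x-\tfrac12(c_u\pm B^{-1})^2\bigr\}+\tfrac12\delta_0,\\
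 w_{j+1}^\pm&:=\tfrac12(w_j^++w_j^-)+(\delta_j\star w_j^\pm)\bigl(\tfrac12(w_j^+-w_j^-)\bigr).
\end{align*}

\begin{proposition}\label{prop_double}
The functions $w_j^\pm$ are convex and $1$-Lipschitz, and $|w_j^\pm(0)|\leq3$. For every orbit of length $m=2^j$,
\begin{equation}\label{eq_orbit}
 w_j^\pm(x_0)=\tfrac12x_0^2-\tfrac12\delta_jx_m^2\pm\delta_jx_m.
\end{equation}
\end{proposition}

\begin{proof}
Convexity and the Lipschitz bound are clear for $j=0$ and are preserved by \eqref{eq_comp}. We have $2w_0^\pm(x)=x^2-\min_u(x-c_u\mp B^{-1})^2+\delta_0$. At $x=x_0$ the minimum is attained by $u_0$, because $|x_0-c_{u_0}\mp B^{-1}|=|x_1\mp1|/B\leq2/B$. This gives \eqref{eq_orbit} for $j=0$. For an orbit of length $2m$, apply \eqref{eq_orbit} to both halves:
\[ w_{j+1}^\pm(x_0)=\tfrac12x_0^2-\tfrac12\delta_jx_m^2+\delta_jw_j^\pm(x_m)=\tfrac12x_0^2-\tfrac12\delta_j^2x_{2m}^2\pm\delta_j^2x_{2m}.\]
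Orbits of every length exist, since $x\mapsto c_u+x/B$ maps $[-1,1]$ into itself. So $|w_j^\pm|\leq2$ somewhere in $[-1,1]$, and the bound at $0$ follows.
\end{proof}

\begin{proposition}\label{prop_exp}
Fix an EXPTIME-complete language. There is an $L$ with the following properties.
\begin{itemize}
\item[(i)] From a word one can construct in polynomial time an $L$-program whose output satisfies $f(0)\leq0$ if and only if the word is in the language.
\item[(ii)] For each $j\geq1$, some $L$-program with $O(j)$ instructions has an output with at least $2^{2^j}-1$ kinks in $(0,1)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Write a one-tape machine for the language as a local rule $F$ acting on three adjacent cells. The alphabet is $\{0,\dots,A-1\}$, where $A$ is a power of two and $0$ is the blank. We arrange that on acceptance the tape and the head symbol are erased, while on rejection the head stays forever. For a given word choose $k\geq2$ of polynomial size such that, with $N=2^k$, the computation takes fewer than $N$ steps and stays in the cells $1,\dots,N-2$. The input starts in cell $1$.

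Concatenate the contents of the cells $0,\dots,N-1$ at the times $0,1,2,\dots$ to a sequence $\omega_0,\omega_1,\dots$, and put $\omega_{-1}=0$. Let $u_t:=\omega_{t-1}+A\omega_t+A^2\omega_{t+1}$, and regard $F$ as a function of this number. Since the outer cells are blank, $\omega_{t+N}=F(u_t)$ for all $t\geq0$. Let $u^{t}_s$ be formed like $u_s$ after replacing $\omega_{t+N},\omega_{t+N+1},\dots$ by $0$. Put $B=16A^3$ and
\[ x_t:=8\sum_{i\geq0}u^t_{t+i}B^{-i-1}\in[0,\tfrac12].\]
Passing from $t$ to $t+1$ removes the leading digit $u^t_t=u_t$ and inserts $\omega_{t+N}$ into three digits. Thus $x_{t+1}=B(x_t-c_{u_t})$ with
\[ c_u:=\frac8B\Bigl(u-F(u)(A^2B+A+B^{-1})B^{-N}\Bigr),\qquad 0\leq u<A^3.\]
As $N\geq4$, we have $8u-1\leq Bc_u\leq8u$. So the $c_u$ lie in $[-\frac12,\frac12]$ and have distances at least $7/B$. The number $x_0$ has polynomially many digits, and the word is accepted if and only if $x_{N^2}=0$. Take $f(x):=w^+_{2k}(x+x_0)-\frac12x_0^2$. By \eqref{eq_orbit}, $f(0)=\delta_{2k}x_{N^2}(1-\frac12x_{N^2})$. This is zero on acceptance and positive otherwise.

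The program first computes $B^{-N}\id$ from $B^{-1}\id$ by $k$ squarings. The coefficients of the affine pieces of $w_0^\pm$ are fixed polynomials in $B^{-N}$ with dyadic coefficients, so a constant number of instructions yields $w_0^\pm$. One fixed block of instructions, repeated $2k$ times, leads from $(w_j^\pm,\delta_j\id)$ to $(w_{j+1}^\pm,\delta_{j+1}\id)$. By Proposition \ref{prop_double} and the minimizers exhibited above, this is an $L$-program with $L$ independent of the word.

(ii) Take $B=16$, $c_0=\frac18$, $c_1=\frac38$, $m=2^j$ and $f=w_j^+$. The orbits with given indices $u_0,\dots,u_{m-1}$ start in a subinterval of $(0,1)$ with midpoint $\bar x=\sum_tc_{u_t}B^{-t}$, and $x_m=B^m(x_0-\bar x)$. By \eqref{eq_orbit}, $f$ is affine on this interval with slope $\bar x+B^{-m}$. These $2^m$ slopes are distinct.
\end{proof}

\section{A market which executes programs}

In this section we prove that one multinomial market can run all $L$-programs. Fix $n\geq2$, $L\geq1$ and a rational $\lambda\in(0,1/10]$. Put $\kappa:=10^{-4}\lambda/L$ and $\rho:=(1+\lambda)/(1-\lambda)$, and note that $\rho^2<3/2$. If $n=2$, all programs and instructions are understood to be simple.

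\begin{theorem}\label{th_sim}
There is a multinomial market $(\lambda,\Xi)$ with $n$ stocks and the following property. Given an $L$-program with $\tau$ instructions and output $f$, and given $T\geq4\tau+1$, one can compute a cash claim $X$ with values in $[0,2]$ and rationals $\eta_1,\eta_2>0$ such that
\[ \pi_X(\eta_1x)=1+\eta_2(\kappa f(x)-x)\qquad\text{for all }x\in[0,1].\]
The time is polynomial in $T$ and the size of the program.
\end{theorem}

We first run the program in an idealized network, where at each node all stocks but one are traded without costs. The price ratios along the edges of all such networks form a finite set, from which $\Xi$ is made. Two difficulties remain: the market offers every return at every node, and it charges for every trade. We make the unwanted paths cheap to hedge, and we superimpose a strategy which turns every rebalancing into a purchase at the ask price.

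\subsection{The idealized network}

We define an infinite graph, the {\em pattern}. It has finitely many types of nodes, and one node of each type on each level $t\in\Z$. Every node $v$ has a {\em reference price} $p_v\in\Q^n_{>0}$. Nodes without successors are {\em leaves}. Every other node is {\em inner} and has one {\em frozen} stock. We describe level $0$. On level $t$ all reference prices are multiplied by $10^{3t}$.

For each of the $L$ registers there is a {\em register node} with reference price $\one$ and frozen stock $1$. Two of its successors are {\em start leaves}. Their reference prices differ from $\one$ only in coordinate $n$, which is at least $3/2$ for one and at most $2/3$ for the other. The exact values are fixed in Section \ref{sec_returns}.

A {\em chain type} consists of a target register, an index $k\in\{1,2,3\}$, a source register and values of $i,\mu,a,a'$ admitted in \eqref{eq_instr}. Note that $i\neq n$. It is given a rational parameter $H\in[1,2]$ and contributes a path
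\[ \text{target register on level }1\ \to\ v^3\ \to\ v^2\ \to\ v^1\ \to\ \text{source register on level }0.\]
Each $v^j$ has one more successor, its own {\em side leaf}. With
\[ h:=10^{-3}e^1+2He^n,\qquad h':=5e^i+He^n,\qquad \theta:=\tfrac45\mu,\qquad \epsilon_1=\epsilon_2=1,\quad\epsilon_3=-1,\]
the data are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline node & frozen stock & reference price & price of the side leaf\\
\hline $v^1$ & $n$ & $p^1=\one+h$ & $\one+2h$\\
\hline $v^2$ & $i$ & $p^2=p^1+h'$ & $p^1+2h'$\\
\hline $v^3$ & $i$ & $p^3=10^3\bigl(\one-2\kappa(ae^1+a'e^2)-\tfrac12\epsilon_ke^n\bigr)$ & $(p^3-\theta p^2)/(1-\theta)$\\
\hline
\end{tabular}
\end{center}
Since $p^2\leq p^3/10$ and $\theta\geq2/5$, the last side leaf has price at least $\frac85p^3$. We need two properties.
\begin{itemize}
\item[(A)] Along each edge some reference price rises or falls by a factor of at least $3/2$. Along each edge into a register node, that of stock $n$ falls by such a factor.
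\item[(B)] Side leaves of different types have non-proportional reference prices.
\end{itemize}
For (A), use stock $i$ on the two edges leaving $v^2$ and stock $n$ on all others. For (B), consider the quotient of coordinates $n$ and $1$. For the three side leaves of a chain type it is given by three different non-constant affine functions of $H$. We choose the parameters $H$ one after another, avoiding finitely many values each time, so that all quotients differ.

Now let an $L$-program with $\tau$ instructions be given. In each step we regard the unchanged registers as overwritten by copies of themselves. The {\em network} of the program is the subgraph of the pattern induced by
\begin{itemize}
\item all register nodes on the levels $0,\dots,\tau$ and the start leaves on level $0$;
\item for each step $t$ and each register, the three chains from level $t$ to level $t-1$, with their side leaves, which belong to the terms $\varphi_1,\varphi_2,\varphi_3$ of its instruction.
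\end{itemize}
Its {\em root} is the first register node on level $\tau$. Paths have at most $4\tau+1$ edges. A node of the network which is not a register node has a unique predecessor in the pattern, and this predecessor is in the network.

Given constants $c_\ell$ for the leaves, define $G_\ell:=\{y\mid V_{p_\ell}(y)\geq c_\ell\}$. For an inner node $v$ with frozen stock $i$ define, with successors taken in the network,
\begin{equation}\label{eq_ideal}
 G_v:=\bigcap_{v\to u}G_u+C_v,\qquad C_v:=\{y\mid V_{p_v}(y)\geq\tfrac\lambda2(p_v)_i|y_i|\}.
\end{equation}
We call $\hat y$ a {\em rebalancing} of $y$ at $v$ if $V_{p_v}(\hat y)=V_{p_v}(y)$ and $\hat y_i=y_i$. This means that $\hat y-y$ is in the lineality space of $C_v$. We say that $v$ {\em carries} a function $F$ if $G_v=\{y\mid V_{p_v}(y)\geq F(y_i)\}$.

\begin{proposition}\label{prop_net}
One can compute in polynomial time constants $c_\ell$ and an integer $M_0$ such that:
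\begin{itemize}
\item[(i)] if a register holds $f$ after $t$ steps, its node on level $t$ carries $y\mapsto\kappa10^{-t}f(10^{4t}y)$;
\item[(ii)] for every inner node $v$, each $y\in G_v$ has a rebalancing $\hat y\in\bigcap_{v\to u}G_u$ with $\|\hat y\|_\infty\leq M_0(1+\|y\|_\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
At each node we determine the set of all $y$ that have a rebalancing $\hat y\in\bigcap_uG_u$. If adding $C_v$ leaves this set unchanged, it equals $G_v$. We write $W=V_{p_v}(y)$.

Start leaves get the constant $0$. For a register node on level $0$ the condition is then $W\geq0$, and one can take $\hat y_n=0$.

Multiplying prices by $10^{3t}$ and constants by $10^{-t}$ transforms all sets by the map which scales cash by $10^{-t}$ and stocks by $10^{-4t}$. It therefore suffices to treat the passage from level $0$ to level $1$, with arbitrary $L$-Lipschitz register contents. Consider the chain of a term with data $\mu,f,i,\gamma,a,a',\beta$. Its source carries $F=\kappa f$, whose Lipschitz constant is at most $10^{-4}\lambda$. The side leaves of $v^1,v^2,v^3$ get the constants $c,c',0$, where
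\[ 10^3(c-c')=\gamma,\qquad c+2c'=\kappa\beta/\mu.\]

{\em Node $v^1$.} Let $\zeta\geq0$ be the slack of $\hat y$ at the side leaf. Then $10^{-3}\hat y_1+2Hy_n=c+\zeta-W$ and $V_\one(\hat y)=2W-c-\zeta$. The condition at the source reads
\[ 2W-c-\zeta\geq F\bigl(10^3(c+\zeta-W-2Hy_n)\bigr).\]
By the Lipschitz bound, $\zeta=0$ is the best choice. The resulting condition is
\begin{equation}\label{eq_v1}
 2W-c\geq F\bigl(10^3(c-W-2Hy_n)\bigr).
\end{equation}
Adding an element of $C_{v^1}$ raises $W$ by some $r\geq0$ and changes $y_n$ by at most $2r/\lambda$. The right side grows by at most $(\lambda+8)r/10\leq2r$. Hence \eqref{eq_v1} describes $G_{v^1}$.

{\em Node $v^2$.} With slack $\zeta\geq0$ we have $5y_i+H\hat y_n=c'+\zeta-W$ and $V_{p^1}(\hat y)=2W-c'-\zeta$. On substitution into \eqref{eq_v1}, $W$ cancels from the argument of $F$:
\[ 4W-c-2c'-2\zeta\geq F\bigl(10^4y_i+10^3(c-c'-\zeta)\bigr).\]
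Again $\zeta=0$ is best, and the condition becomes $W\geq F_2(y_i)$ with $F_2(y):=\frac\kappa4(f(10^4y+\gamma)+\beta/\mu)$. The slopes of $F_2$ are at most $\lambda/2$ in absolute value and $p^2_i\geq1$, so $v^2$ carries $F_2$. The same remark on slopes applies to the next two nodes.

{\em Node $v^3$.} The value $W$ is the mean of $V_{p^2}(\hat y)$ and the value at the side leaf, with weights $\theta$ and $1-\theta$. A suitable $\hat y_n$ makes the latter value zero. So $v^3$ carries $\theta F_2(y)=\frac\kappa5(\mu f(10^4y+\gamma)+\beta)$.

{\em The target.} Its reference price is $10^3\one$. With $x_1=10^4y_1$ and $x_2=10^4\hat y_2$, the three chains impose
\[ W\geq\tfrac\kappa5\varphi_k(x_1,x_2)+500\epsilon_k\hat y_n,\qquad k=1,2,3.\]
No $\varphi_k$ depends on $\hat y_n$. Eliminating $\hat y_n$ gives $W\geq\frac\kappa{10}(\max\{\varphi_1,\varphi_2\}+\varphi_3)$. Minimizing over $x_2$ gives $W\geq\frac\kappa{10}g(10^4y_1)$, as claimed in (i).

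Set the stock positions not mentioned above to zero, and choose $x_2$ as in the definition of an $L$-program. Each $\hat y$ is then an affine expression in $y$, in $x_2$ and in values of register functions, with coefficients of polynomial length. This gives (ii).
\end{proof}

The next strategy is independent of the constants $c_\ell$. It will be superimposed on the rebalancings.

\begin{proposition}\label{prop_base}
One can compute in polynomial time portfolios $b_v$ for the inner nodes of the network with the following property. For each edge $v\to u$ between inner nodes, $b_u$ is a rebalancing of $b_v$ at $u$ which raises every non-frozen stock position by at least $1$. At the root the same holds with $0$ in place of $b_v$.
\end{proposition}

\begin{proof}
All register nodes of a level get the same portfolio. On level $\tau$, buy one unit of each of the stocks $2,\dots,n$ on credit. Consider the chains from level $t+1$ to level $t$, and pay for all purchases in cash at the reference prices. At $v^3$ and $v^2$ buy one unit of each non-frozen stock, and at $v^2$ buy $\zeta\geq0$ further units of stock $n$. At $v^1$ raise the position in stock $1$ to a large integer $N_1$, common to all these chains, and buy one unit of every other non-frozen stock.

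The value of $b_{v^1}$ at the price $10^{3t}\one$ is an affine function of $\zeta$ with slope $-3H\cdot10^{3t}<0$. Take an integer $N_2$ below all these values at $\zeta=0$, and choose $\zeta$ in each chain so that the value is $N_2$. The register nodes on level $t$ get the portfolio with value $N_2$, position $N_1$ in stock $1$, and sufficiently large integer positions in the other stocks. Taking all integers as small in absolute value as possible, their length grows by $O(\tau)$ per level.
\end{proof}

\subsection{The returns}\label{sec_returns}

Call all types except those of side leaves {\em marked}. Take distinct primes $r_a$, one for each marked type $a$ and one for each $a\in\{\frac12,2\}^n$. We choose them in an interval $[N,2N]$ with $N$ large. Then none of them divides any $r_a-1$, or a numerator or denominator of $10$, of $1\pm\lambda$ or of the reference prices fixed so far. Put $g_a:=r_a/(r_a-1)$. Coordinate $n$ of a start leaf of type $a$ on level $0$ is now set to $2g_a$ or $g_a/2$, respectively.

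We give each node $v$ of the pattern a mid price $S_v$. For a leaf, $S_v:=p_v/(1-\lambda)$. For an inner node of type $a$ with frozen stock $i$,
\[ (S_v)_i:=g_a(p_v)_i,\qquad (S_v)_j:=(p_v)_j/(1+\lambda)\quad(j\neq i).\]
Reference prices are thus bid prices at leaves, and ask prices for non-frozen stocks at inner nodes. For large $N$, the box $Q(S_v)$ of an inner node contains $p_v\pm\frac\lambda2(p_v)_ie^i$. Therefore
\begin{equation}\label{eq_cones}
 K(S_v)\subseteq C_v\quad(v\text{ inner}),\qquad K(S_\ell)\subseteq\{y\mid V_{p_\ell}(y)\geq0\}\quad(\ell\text{ a leaf}).
\end{equation}
The set $\Xi$ consists of $\one$, the finitely many quotients $S_u/S_v$ for edges $v\to u$ of the pattern, and $2^n$ {\em extra returns}. The latter are the vectors $a\in\{\frac12,2\}^n$ with the first coordinate divided by $g_a$. Each open orthant at $\one$ contains one of them, so $(\lambda,\Xi)$ is a multinomial market. It does not depend on the program.

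Let $D$ be the set of mid prices of the nodes in the network of a program.

\begin{proposition}\label{prop_returns}
Distinct nodes of the pattern have distinct mid prices. Moreover:
\begin{itemize}
\item[(i)] If $v,u$ are nodes of the network and $S_u=S_v\xi$ with $\xi\in\Xi\setminus\{\one\}$, then $v\to u$.
\item[(ii)] Let $z\in\Q^n_{>0}\setminus D$ and $E=\{\xi\in\Xi\mid z\xi\in D\}$. There is a stock $j$ such that either $\xi_j>\rho$ for all $\xi\in E$, or $\xi_j<1/\rho$ for all $\xi\in E$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\chi(z)$ be the vector of the exponents of the primes $r_a$ in $z_1\cdots z_n$, so that $\chi(zz')=\chi(z)+\chi(z')$. A node of type $a$ has $\chi=[a]$, where $[a]$ is the unit vector of $a$ if $a$ is marked and $[a]=0$ otherwise. Together with (B) and the factor $10^{3t}$, this shows that the prices are distinct. The return of an edge from type $a$ to type $b$ has $\chi=[b]-[a]$, where $a$ is marked and $b\neq a$. An extra return has the entry $-1$ in a coordinate in which all nodes and all other returns have $0$.

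(i) We have $\chi(S_v\xi)\geq0$. This forces $\xi$ to belong to an edge leaving the type of $v$. Then $S_v\xi$ is the price of a successor of $v$ in the pattern, and this successor is $u$.

(ii) Reference prices lie in the bid-ask boxes, and $\frac32/\rho>\rho$. By (A), each $\xi\neq\one$ has a coordinate outside $[1/\rho,\rho]$, and the returns of edges into register nodes have $\xi_n<1/\rho$. Also $\one\notin E$. It thus suffices to show that any two distinct $\xi,\xi'\in E$ belong to edges into register nodes.

Neither is an extra return, because $\chi(z\xi)$ and $\chi(z\xi')$ vanish in the extra coordinates. Let them belong to edges of types $a\to b$ and $a'\to b'$, and let $z\xi$ and $z\xi'$ be the prices of nodes of types $m$ and $m'$. Eliminating $\chi(z)$ gives
\[ [m]+[a]+[b']=[m']+[a']+[b].\]

Suppose $a=a'$. Then $b\neq b'$. No node has two side leaves, so we may assume that $b$ is marked, and then $m=b$. Hence $z$ is the price of a pattern node of type $a$, and two of its successors are in the network. At most one of them is a register node. The predecessor of the other one is in the network, which contradicts $z\notin D$.

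So $a\neq a'$. Since $b\neq a$ and $b'\neq a'$, we obtain $m'=a$, $m=a'$ and $[b]=[b']$. Write $S_a$ for the mid price of type $a$ on level $0$. The quotient $\xi/\xi'$ is proportional to $S_bS_{a'}/(S_aS_{b'})$. It is also proportional to $S_m/S_{m'}=S_{a'}/S_a$. Thus $S_b$ and $S_{b'}$ are proportional. By $[b]=[b']$ and (B), $b=b'$. Only register nodes have predecessors of two types.
\end{proof}

Outside $D$, a claim which pays only on $D$ can be hedged at a discount.

\begin{proposition}\label{prop_off}
There is an integer $\Gamma\geq2$, depending only on the market, with the following property. Let $X$ be a cash claim with values in $[0,m]$ which vanishes at terminal prices outside $D$. At a price $z\notin D$ with $s$ periods left, the cash amount $m(1-\Gamma^{-s})$ superhedges $X$.
\end{proposition}

\begin{proof}
Buying stock $j$ for one unit of cash and selling it one period later gains $\xi_j/\rho-1$. Selling it short for one unit and buying it back gains $1-\rho\xi_j$. By Proposition \ref{prop_returns} (ii) and the finiteness of $\Xi$, there is a constant $\Gamma$ such that a multiple of one of these trades gains at least $1$ if $z\xi\in D$ and loses at most $\Gamma-1$ otherwise.

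The assertion is clear for $s=0$. For $s\geq1$, make $m\Gamma^{-s}$ times this trade. If the next price is in $D$, we own at least $m$, which covers $X$. Otherwise we own at least $m(1-\Gamma^{-(s-1)})$, and induction applies.
\end{proof}

\subsection{The claim}

\begin{proof}[Proof of Theorem \ref{th_sim}]
We let the market start at the mid price of the root. A change of the units of the stocks turns this price into $\one$ and affects only $\eta_1$.

For $x\in[0,1]$ put
\[ y^x:=10^{-\tau}(\kappa f(x)-x)e^0+10^{-4\tau}xe^1.\]
By Proposition \ref{prop_net} (i), $y^x$ is the element of $G_{\rm root}$ with the least cash for its stock positions. Start from $y^x$ and rebalance as in Proposition \ref{prop_net} (ii) along any path of the network. All portfolios that occur have norm at most some integer $M_1$ of polynomial length, uniformly in $x$ and the path.

Put $\tilde b_v:=2M_1b_v$ for inner nodes, and $\tilde b_\ell:=\tilde b_v$ for a leaf $\ell$ with predecessor $v$. For a number $\sigma>0$, let $X$ pay
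\[ X_\ell:=1+\sigma\bigl(V_{p_\ell}(\tilde b_\ell)+c_\ell\bigr)\]
if the terminal price is $S_\ell$ for a leaf $\ell$ of the network, and $0$ otherwise. Let $\vartheta:=\Gamma^{-T}/3$. We choose $\sigma$ so small that $[1-\vartheta,1+\vartheta]$ contains all $X_\ell$ and all values of the portfolios
\begin{equation}\label{eq_port}
 e^0+\sigma(\tilde b_v+y),\qquad \|y\|_\infty\leq M_1,
\end{equation}
at prices in $Q(z\xi)$, $z\in D$, $\xi\in\Xi$. A number $\sigma$ of polynomial length suffices. We claim that
\begin{equation}\label{eq_sandwich}
 e^0+\sigma y^x\in\P_0\subseteq e^0+\sigma G_{\rm root}.
\end{equation}
This proves the theorem with $\eta_1=\sigma10^{-4\tau}$ and $\eta_2=\sigma10^{-\tau}$.

{\em The inclusion.} Let $\tilde G_v:=e^0+\sigma(\tilde b_v+G_v)$. For an edge $v\to u$, the set $G_u$ is invariant under translation by $\tilde b_u-\tilde b_v$, so $\tilde G_u=e^0+\sigma(\tilde b_v+G_u)$. Hence the sets $\tilde G_v$ satisfy \eqref{eq_ideal}, and $\tilde G_\ell=\{y\mid V_{p_\ell}(y)\geq X_\ell\}$. Since $\one\in\Xi$, the price can stay at $S_\ell$ until maturity. Therefore $\P_{(t,S_\ell)}\subseteq X_\ell e^0+K(S_\ell)\subseteq\tilde G_\ell$. Every edge of the network is a possible price move. By \eqref{eq_rec}, \eqref{eq_cones} and induction, $\P_{(t,S_v)}\subseteq\tilde G_v$ whenever no path of the network from $v$ has more than $T-t$ edges. This applies to the root at $t=0$, where $\tilde b_{\rm root}+G_{\rm root}=G_{\rm root}$.

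{\em The hedge.} Start with $e^0+\sigma y^x$, whose stock positions are non-negative. By Proposition \ref{prop_returns} (i), the price stays where it is or follows edges of the network until it first leaves $D$. While it stays, we make no further trade.

On arrival at an inner node $v$, including the root at time $0$, we pass to the portfolio \eqref{eq_port}, where $y$ is the rebalancing prescribed above. This changes neither the frozen position nor the value at $p_v$. By Proposition \ref{prop_base}, every other stock position changes by at least $\sigma(2M_1-2M_1)=0$. The trade thus consists of purchases at the ask prices and is self-financing. In particular, stock positions remain non-negative.

On arrival at a leaf $\ell$ we sell all stocks at the bid prices $p_\ell$. Since $y\in G_\ell$, we then own at least $X_\ell$ in cash. If maturity is reached at an inner node, the claim is $0$ and the portfolio is solvent.

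Finally, when the price first leaves $D$, we liquidate and own at least $1-\vartheta\geq(1+\vartheta)(1-\Gamma^{-T})$. By Proposition \ref{prop_off} with $m=1+\vartheta$, this superhedges $X$ from then on. So \eqref{eq_sandwich} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_lower}]
Take $L$ large enough for Propositions \ref{prop_qbf} and \ref{prop_exp}, and take the market of Theorem \ref{th_sim} with $n=d-1$. Its models have polynomially many nodes, and $\pi_X(0)=1+\eta_2\kappa f(0)$. Proposition \ref{prop_qbf} (i) reduces falsity of quantified Boolean formulas, a PSPACE-complete problem, to \eqref{sh}. The gap $\eta_2\kappa4^{-k}2^{-k-\nu}$ between the two cases has polynomial length, which proves (ii). For $d\geq4$, Proposition \ref{prop_exp} (i) gives EXPTIME-hardness. With Theorem \ref{th_upper} we obtain (i). Each kink of $f$ in $(0,1)$ is a kink of $\pi_X(\eta_1\,\cdot)$, so the second parts of the two propositions yield (iii). Halving $X$ halves $\P_0$ and brings the payoffs into $[0,1]$.
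\end{proof}

\section{Approximate computation}

Errors in the recursion \eqref{eq_rec} add up over the periods, see \cite[Propositions 4.4 and 4.7]{FR17}. For a polynomial time bound one must also limit the number and the length of the inequalities kept at each node. The functions $Z[\P_v]$ may be very steep at the boundary of $Q_v$, so we solve weighted sum problems on a grid which is refined there.

Let $X$ be a cash claim with values in $[0,1]$, and let $\varepsilon\in(0,1]$ and $R\geq1$ be rational. Compute weights in \eqref{eq_mart} by linear programming, and let $q_{\min}$ be the smallest. Put
\[ \theta:=1/\lceil12T/\varepsilon\rceil,\qquad \delta_t:=\frac{\varepsilon(\theta q_{\min})^t}{2(1+R)},\]
and let $J$ be the least integer with $(1-\theta)^J\leq\delta_T$. Write $s\in Q_v$ as $s=S_v(\one+\lambda z)$ with $z\in[-1,1]^n$. We call $1-\|z\|_\infty$ the {\em depth} of $s$. The grid $\Sigma_v$ consists of those $s$ for which each $|z_j|$ is $1$ or one of the numbers $1-(1-\theta)^i$, $0\leq i\leq J$.

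\subsubsection*{Algorithm 1.}

Input: a model, $X$, $\varepsilon$, $R$.\\
Output: an inequality description of a polyhedron $\T_0$.

\medskip
$\T_v\leftarrow\P_v$ for all terminal nodes $v$;

{\bf for} $t=T-1,\dots,0$ and each node $v$ in layer $t$ {\bf do}

\qquad{\bf for} $s\in\Sigma_v$ {\bf do} $m_s\leftarrow\min\{V_s(y)\mid y\in\bigcap_{v\to u}\T_u\}$;

\qquad$\T_v\leftarrow\{y\mid\forall s\in\Sigma_v:V_s(y)\geq\theta\lfloor m_s/\theta\rfloor\}$;

{\bf end for}.

\begin{theorem}\label{th_approx}
We have $\P_0\subseteq\T_0$, and $y+\varepsilon e^0\in\P_0$ for all $y\in\T_0$ with $\sum_{j=1}^n(S_0)_j|y_j|\leq R$. For fixed $d$, Algorithm 1 runs in time polynomial in the input length and in $1/\varepsilon$.
\end{theorem}

\begin{proof}
We have $J=O(\theta^{-1}\log(1/\delta_T))$. The rounding keeps the right-hand sides short, so there are polynomially many linear programs of polynomial size. By induction, $\P_v\subseteq\T_v$. Put $Z_v=Z[\P_v]$ and $Y_v=Z[\bigcap_u\T_u]$. The grid contains the corners of $Q_v$. By \eqref{eq_dual} and induction, the concave functions $Z_v$, $Y_v$ and $Z[\T_v]$ therefore map $Q_v$ into $[0,1]$.

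Any such function $Y$, written in the coordinates $z$, satisfies
\begin{equation}\label{eq_conc}
 Y(z')\geq Y(z)-2\theta\qquad\text{if }|z_j'-z_j|\leq2\theta(1-|z_j|)\text{ for all }j,
\end{equation}
because then $z'=(1-2\theta)z+2\theta z''$ with $z''\in[-1,1]^n$. We show by backward induction that, for $v$ in layer $t$,
\begin{equation}\label{eq_err}
 Z[\T_v](s)\geq Z_v(s)-6\theta(T-t)\qquad\text{if $s$ has depth at least }\delta_t.
\end{equation}
This is clear for $t=T$. Let $t<T$, put $\eta=\theta\delta_t$ and write $s=(1-\eta)\bar s+\eta S_v$. Then $\bar s\in Q_v$, and $Z_v(\bar s)\geq Z_v(s)-2\theta$ by \eqref{eq_conc}. Let $(\bar q_u,\bar s^u)$ attain $Z_v(\bar s)$ in \eqref{eq_dual}, and define $q_u$ and $s^u$ by
\[ q_u=(1-\eta)\bar q_u+\eta q_{vu},\qquad q_us^u=(1-\eta)\bar q_u\bar s^u+\eta q_{vu}S_u.\]
This choice is feasible for $s$, and each $s^u$ has depth at least $\eta q_{\min}=\delta_{t+1}$. By concavity, $\sum_uq_uZ_u(s^u)\geq(1-\eta)Z_v(\bar s)\geq Z_v(s)-3\theta$. The induction hypothesis and \eqref{eq_dual} give
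\[ Y_v(s)\geq Z_v(s)-3\theta-6\theta(T-t-1).\]
The point $s$ is a convex combination of the corners of its grid cell, and these satisfy the condition in \eqref{eq_conc}. Allowing for the rounding, $Z[\T_v](s)\geq Y_v(s)-3\theta$. This proves \eqref{eq_err}.

Now let $y$ be as in the theorem and $s\in Q_0$. The point $s'=(1-\delta_0)s+\delta_0S_0$ has depth at least $\delta_0$, and $Z_0(s')\geq Z_0(s)-\delta_0$. Hence
\[ V_s(y)\geq V_{s'}(y)-\delta_0R\geq Z_0(s)-\delta_0(1+R)-6\theta T\geq Z_0(s)-\varepsilon.\]
As $s\in Q_0$ was arbitrary, $y+\varepsilon e^0\in\P_0$.
\end{proof}

\end{document}
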